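\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{asm}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\GG}{\mathsf{G}}
\newcommand{\tr}{\operatorname{tr}}

\title{What K-Means Estimates When It Misses a Small Group\\ in Panel Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what the least-squares (K-means) estimator of a grouped panel model reports when it fails to find a small group. In Gaussian panels, with the number of groups known, a group of $n$ units at standardized distance $\Delta$ is found if $nT\Delta^2$ exceeds $2/\pi$ times the size of the largest group. Below that level the largest group is cut in half. Our main finding is that this cut can copy the missed group. If the largest group is also the closest one to the small group, the difference between the two halves becomes proportional to the deviation of the small group long before that group can be found. We determine the group size at which this begins and the exact limit at that size. The size is of order $\sqrt{N/T}$ for grouped slopes and $\sqrt N$ for grouped fixed-effects with serially independent errors. With positively autocorrelated AR(1) errors it is $N^{1/3}T^{1/6}$ if $N\ll T^4$ and $N/T^{5/2}$ if $N\gg T^4$. In the second and third cases, the cosine between the reported and the missed pattern has a closed-form limit, obtained by solving a spherical spin glass. In the fourth, K-means reports a smoothed version of the missed time path.
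\end{abstract}

\noindent\emph{Keywords}: Grouped fixed-effects, K-means, serial correlation, small groups, spin glass, spurious groups

\medskip
\noindent\emph{JEL Codes}: C23, C38

\section{Introduction}

Least squares (LS) over group parameters and memberships, or K-means, is a standard estimator for panels with latent groups (Lin and Ng, 2012; Bonhomme and Manresa, 2015). Its output is usually interpreted by comparing the estimated groups. With grouped fixed-effects (GFE), for instance, one plots the estimated time paths and looks for trends or events that distinguish them.

Most of the theory takes every group to be of order $N$. Nishi (2025) studies the LS estimator when some groups are of order $N^\alpha$ with $\alpha<1$. He warns that such groups may be overlooked in short panels, and he proposes the condition $N^{1-2\alpha}/T\to0$ for their recovery.

This paper asks what the estimator delivers when a small group \emph{is} overlooked. One would expect the small group to disappear into a large one, and the unused center to be spent on an arbitrary division of the noise. We show that the division is often far from arbitrary. Suppose that a negligible fraction of firms experiences a break in the middle of the sample, and that all other firms are alike. Over a wide range of group sizes, K-means then reports two groups of equal size, one with a scaled copy of the break and one with its mirror image. The shape of the reported heterogeneity is real, but it is attributed to the wrong units.

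We obtain three sets of results. First, we locate the boundary between finding and missing a group of size $n$, and we describe the estimator on both sides (Theorems~\ref{thm:1} and~\ref{thm:3}). The boundary has $nT$ of order $N$. In particular, the condition of Nishi (2025) is not sufficient for recovery; Remark~\ref{rem:counter} gives a counterexample to his Theorem~1. Second, that condition turns out to be sharp for something else. In the slope model it is the condition under which the spurious split points exactly at the missed group (Theorem~\ref{thm:2}). Third, and mainly, we solve the GFE model, where the direction of the split has diverging dimension. Theorem~\ref{thm:4} gives the limiting cosine between the reported and the missed path in closed form, with and without serial correlation. Theorem~\ref{thm:5} gives the limit of the whole path in very short panels with serial correlation. Persistence in the errors lowers the group size needed to produce the copy whenever $T\ll N\ll T^5$.

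Several ingredients have precedents. The tendency of K-means to divide large clusters is well documented (Xiong, Wu and Chen, 2009), and the constant $2/\pi$ for halving a normal sample is classical (Hartigan, 1978). Liu, Shang, Zhang and Zhou (2020) study panel estimators with too many groups. The closest analysis of the direction of a split is by Chakravarti, Balakrishnan and Wasserman (2019). They work in fixed dimension, with a single Gaussian or a balanced mixture, and show that the split can follow a noise coordinate. We are not aware of an earlier result on how a group of vanishing relative size orients the split. Maximization over directions in a Gaussian point cloud has been related to spin glasses when the dimension is proportional to the sample size (Montanari and Zhou, 2024; Huang, Sellke and Sun, 2026).

With serially independent errors, our limiting Gaussian problem is an isotropic spherical spin glass, and its value agrees with the formula of Chen and Sen (2017, Proposition~2). Serial correlation adds a quadratic term with an unbounded spectrum, similar to the anisotropic wells whose critical points are counted by Ben Arous, Bourgade and McKenna (2024). We solve both cases by one argument. The upper bound uses the interpolation of Guerra (2003), in the form given by Aizenman, Sims and Starr (2003). The lower bound adapts the stepwise constructions of Bolthausen (2014), Subag (2021), El Alaoui, Montanari and Sellke (2021), and Huang and Sellke (2024). The passage to a Gaussian process uses Lindeberg's method, in the spirit of Carmona and Hu (2006).

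Section~\ref{sec:model} sets up the slope model and Section~\ref{sec:slope} analyzes it. Section~\ref{sec:gfe} treats GFE, Section~\ref{sec:num} evaluates the formulas, and Section~\ref{sec:concl} concludes. The two appendices contain the proofs.

\textbf{Notation}: $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $\Sp$ is the unit sphere. We write $[k]=\{1,\ldots,k\}$ and $c_0=\sqrt{2/\pi}$. The letters $c$ and $C$ stand for positive constants that may change between occurrences. Limits are taken as $N,T\to\infty$, and w.p.a.1 means with probability approaching one. A point is an \emph{$\epsilon$-maximizer} of a function if its value is within $\epsilon$ of the maximum.

\section{Model and Assumptions}\label{sec:model}

\subsection{The model and the estimator}

We begin with group-specific slopes:
\begin{equation}\label{eq:slope}
y_{it}=x_{it}'\theta^0_{k_i^0}+\varepsilon_{it},\qquad i\in[N],\ t\in[T],
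\end{equation}
where $x_{it}\in\mathbb R^p$ and $p$ is fixed. There are $K^0=m+1$ nonrandom groups $G_k^0=\{i:k_i^0=k\}$, with sizes $N_k^0$. The first $m$ are large and the last is small. We abbreviate
\[
M=N_1^0,\qquad n=N_{m+1}^0 .
\]
The LS estimator is any global minimizer of $\sum_{i,t}(y_{it}-x_{it}'\theta_{k_i})^2$ over $\theta_1,\ldots,\theta_{m+1}\in\mathbb R^p$ and $k_1,\ldots,k_N\in[m+1]$. It therefore uses the true number of groups. Its slopes and groups are denoted by $\wh\theta_k$ and $\wh G_k$.

To standardize, let
\[
\Sigma=\frac1{MT}\sum_{i\in G_1^0}\sum_{t=1}^Tx_{it}x_{it}',\qquad
H_i=\Sigma^{-1/2}\Big(\frac1T\sum_{t=1}^Tx_{it}x_{it}'\Big)\Sigma^{-1/2},
\]
and express the true and estimated parameters as
\begin{equation}\label{eq:std}
\nu_k=\sqrt T\,\Sigma^{1/2}(\theta_k^0-\theta_1^0)/\sigma,\qquad
\wh b_k=\sqrt T\,\Sigma^{1/2}(\wh\theta_k-\theta_1^0)/\sigma,
\end{equation}
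where $\sigma^2$ is the error variance.

\subsection{Assumptions}

\begin{asm}\label{asm:1}
(a) $m\ge1$ is fixed, $N_k^0/N\to\tau_k>0$ for $k\in[m]$, and $\tau_1>\tau_k$ for $2\le k\le m$. Also $n\geq1$, $n/N\to0$ and $(\ln N)/T\to0$.

\noindent(b) For $k\neq l$, $\|\nu_k-\nu_l\|/\sqrt T\to\Delta_{kl}\in(0,\infty)$. The minimum $\Delta=\min_{k\in[m]}\Delta_{k,m+1}$ is attained at a single index $k_*$.

\noindent(c) $nT\Delta^2/M\to\lambda\in[0,\infty]$.
\end{asm}

Group 1 is thus the largest group. We call $k_*$ the \emph{host} of the small group. For $k\in[m]$, let $G_k^+=G_k^0\cup G_{m+1}^0$ if $k=k_*$, and let $G_k^+=G_k^0$ otherwise. The deviation of the small group from its host has length and direction
\[
D=\|\nu_{m+1}-\nu_{k_*}\|,\qquad v=(\nu_{m+1}-\nu_{k_*})/D .
\]

\begin{asm}\label{asm:2}
(a) The regressors are nonrandom, $\Sigma$ is positive definite, and $\max_i\|H_i-I\|\to0$. (b) The $\varepsilon_{it}$ are i.i.d.\ $N(0,\sigma^2)$.
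\end{asm}

Regressors that are independent of the errors are covered by conditioning. The next assumption is used only for the direction of the split. It prevents the design from favoring one direction over another.

\begin{asm}\label{asm:3}
$\sum_{i\in G_1^0}\|H_i-I\|^2=o(\sqrt N+n\sqrt T)$.
\end{asm}

The sum is zero when the regressors are common to all units. If it has the usual order $N/T$, the assumption holds when $N=o(T^2+nT^{3/2})$.

\section{Asymptotic Results for Grouped Slopes}\label{sec:slope}

\subsection{When the small group is missed}

All statements about estimated groups hold after a suitable relabeling.

\begin{thm}\label{thm:1}
Let Assumptions \ref{asm:1} and \ref{asm:2} hold in model \eqref{eq:slope}.

\noindent(i) If $\lambda>2/\pi$, then w.p.a.1 $\wh G_k=G_k^0$ for all $k\in[m+1]$.

\noindent(ii) If $\lambda<2/\pi$, then w.p.a.1 $\wh G_1\cup\wh G_{m+1}=G_1^+$ and $\wh G_k=G_k^+$ for $2\le k\le m$. Moreover, with $\wh u=(\wh b_1-\wh b_{m+1})/\|\wh b_1-\wh b_{m+1}\|$,
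\[
|\wh G_1|/M\pto1/2,\qquad \|\wh b_1-c_0\wh u\|\pto0,\qquad\|\wh b_{m+1}+c_0\wh u\|\pto0 .
\]
\end{thm}

The estimator has one center to spare. Giving it to the small group lowers the sum of squares by about $\sigma^2nT\Delta^2$. Using it to halve the largest group lowers the sum of squares by about $(2/\pi)\sigma^2M$.

\begin{rem}\label{rem:counter}
Take $m=p=1$, $x_{it}=1$, fixed $\theta_1^0\ne\theta_2^0$, $n=\lfloor N^{1/2}\rfloor$ and $T=\lfloor N^{1/4}\rfloor$. Assumptions 1--3 of Nishi (2025) hold, and his Theorem~1(i) asserts that all units are classified correctly w.p.a.1. But $\lambda=0$, so about half of them are not. His compact parameter space makes no difference if $\theta_1^0$ is interior, because both unrestricted estimates converge to $\theta_1^0$. The discrepancy comes from his Lemma~A.1, which applies a bound for one grouping to the supremum over all groupings. Grouping units by the sign of their average error shows that this supremum is at least of order $T^{-1/2}$, whereas the lemma gives $(NT)^{-1/2}$.
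\end{rem}

\subsection{The direction of the split}

Theorem~\ref{thm:1}(ii) determines the split except for its direction $\wh u$. If $k_*\neq1$, the split is w.p.a.1 the two-group LS fit to $G_1^0$ alone, and the small group plays no part in it. We therefore study $k_*=1$, which is automatic when $m=1$. The quantity of interest is
\[
\wh\rho=|\wh u'v|,
\]
the absolute cosine between the reported difference and the deviation of the missed group.

The covariance of the absolute values of two standard normal variables with correlation $q$ is
\begin{equation}\label{eq:xi}
\xi(q)=\frac2\pi\Big(\sqrt{1-q^2}+q\arcsin q-1\Big).
\end{equation}
Let $\XX$ be the continuous centered Gaussian process on $\Sp$ with $E[\XX(x)\XX(y)]=\xi(x'y)$.

\begin{thm}\label{thm:2}
Let Assumptions \ref{asm:1}--\ref{asm:3} hold in model \eqref{eq:slope}, with $p\ge2$, $k_*=1$ and $\lambda<2/\pi$. Suppose that $n\Delta\sqrt{T/M}\to h\in[0,\infty]$.

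\noindent(i) If $h=\infty$, then $\wh\rho\pto1$.

\noindent(ii) If $h<\infty$, then $\wh\rho$ converges in distribution to $|u_1^*|$, where $u^*$ maximizes $\XX(u)+h|u_1|$ over $\Sp$. The maximizer is almost surely unique up to sign, and $P(|u_1^*|<1)>0$. For $h=0$ the limit is that of a uniformly random direction.
\end{thm}

When $n\asymp N^\alpha$, the condition $h=\infty$ is the same as $N^{1-2\alpha}/T\to0$, the restriction that links $\alpha$ to $T$ in Nishi (2025, Assumption 2(g)). Throughout the range $N^{1-2\alpha}\ll T\ll N^{1-\alpha}$, K-means misses the small group but estimates the line on which it lies consistently.

\section{Models with GFE}\label{sec:gfe}

We now turn to group-specific time paths, without covariates:
\begin{equation}\label{eq:gfe}
y_{it}=\mu^0_{k_i^0t}+\varepsilon_{it},\qquad i\in[N],\ t\in[T].
\end{equation}
The LS estimator minimizes $\sum_{i,t}(y_{it}-\mu_{k_it})^2$ over $m+1$ paths $\mu_k\in\mathbb R^T$ and over memberships. In place of \eqref{eq:std} we put
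\[
\nu_k=(\mu_k^0-\mu_1^0)/\sigma,\qquad\wh b_k=(\wh\mu_k-\mu_1^0)/\sigma,
\]
where $\sigma^2$ is now the long-run variance of the errors. The definitions of $D$, $v$, $\wh u$ and $\wh\rho$ are unchanged.

\subsection{Assumptions and the form of the estimator}

\noindent\textbf{Assumption 1$'$.} \emph{Assumption \ref{asm:1} holds and $T/N\to0$.}

\medskip
\noindent\textbf{Assumption 2$'$.} \emph{The errors are independent across units. For each unit they form a centered stationary Gaussian AR(1) process, with a fixed coefficient $\varphi\in[0,1)$ and innovation variance $(1-\varphi)^2\sigma^2$.}

\medskip
\noindent\textbf{Assumption 3$'$.} \emph{If $\varphi>0$, the step function $r\mapsto\sqrt T\,v_{\lceil Tr\rceil}$ converges in $L^2[0,1]$ to a function $g$.}

\medskip
The function $g$ has unit norm and describes the shape of the deviation of the small group. It may be a level difference, a trend, or a break at a fixed fraction of the sample. No restriction on the shape is needed when $\varphi=0$. We write $\kappa=\varphi/(1-\varphi)^2$.

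\begin{thm}\label{thm:3}
Under Assumptions 1$'$ and 2$'$, both parts of Theorem \ref{thm:1} hold in model \eqref{eq:gfe}.
\end{thm}

When $\lambda<2/\pi$, the two fitted paths for the largest group differ by about $2c_0\sigma/\sqrt T$ in root mean square. Standard errors that treat the groups as known are of the smaller order $N^{-1/2}$. The spurious difference will therefore look precisely estimated.

\subsection{The limiting cosine}

We distinguish two cases. Each has an effective dimension $J$ and an exponent $s$:
\begin{equation}\label{eq:cases}
\begin{array}{llll}
\text{Case W:}&\varphi=0,& J=T,& s=1;\\[1ex]
\text{Case S:}&\varphi>0\text{ and }N/T^4\to0,\quad& J=\dfrac18\Big(\dfrac{\pi T^4}{\kappa^2M}\Big)^{1/3},\quad& s=\dfrac12 .
\end{array}
\end{equation}
For $h\in[0,\infty)$, define $\rho_s(h)$ as the value of $\rho$ in the solution $(\rho,\omega)\in[0,1)\times[0,\pi/2)$ of
\begin{equation}\label{eq:law}
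\rho^2=\sin\omega-\omega\cos\omega,\qquad h=\rho\,\Big(\frac2{\pi\cos\omega}\Big)^{1/(1+s)} .
\end{equation}
As $\omega$ runs over $[0,\pi/2)$, $\rho$ increases from $0$ to $1$ and $h$ increases from $0$ to $\infty$. The solution is thus unique. Set $\rho_s(\infty)=1$.

\begin{thm}\label{thm:4}
Let Assumptions 1$'$--3$'$ hold in model \eqref{eq:gfe}, with $k_*=1$ and $\lambda<2/\pi$. In Case W or Case S, suppose that
\[
n\Delta\sqrt{\frac T{MJ}}\to h\in[0,\infty].
\]
Then $\wh\rho\pto\rho_s(h)$.
\end{thm}

The critical group size is $n\asymp\sqrt N$ in Case W and $n\asymp N^{1/3}T^{1/6}$ in Case S. At these sizes $\lambda=0$ provided $T\ll N^{1/2}$ and $T\ll N^{4/7}$, respectively. The limit is nonrandom, in contrast to Theorem~\ref{thm:2}, and it is positive for every $h>0$.

The two scales arise as follows. Turning the split toward the small group lowers the sum of squares by an amount of order $n\sqrt T$. Turning it toward the best of the purely random directions lowers it by an amount of order $\sqrt{NJ}$, where $J$ counts the dimensions that compete. With white noise all $T$ dimensions compete. With persistent errors, rapidly oscillating directions have too little variance, and only about $J\ll T$ low frequencies remain.

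\subsection{Short panels with serial correlation}

If $\varphi>0$ and $N/T^4\to\infty$, the random directions cease to matter, and the whole fitted shape has a limit. Let $\wh U(r)=\sqrt T\,\wh u_{\lceil Tr\rceil}$, and let $g_j=\int_0^1g(r)\sqrt2\sin(\pi jr)\,dr$. For $0<h<\infty$ and $g_1\neq0$, define
\begin{equation}\label{eq:U}
U_h(r)=\sum_{j=1}^\infty\frac{h\,g_j}{\pi^2j^2+\zeta}\,\sqrt2\sin(\pi jr),
\end{equation}
where $\zeta>-\pi^2$ is the unique number for which $\int_0^1U_h^2=1$. Also set $U_0(r)=\sqrt2\sin(\pi r)$ and $U_\infty=g$.

\begin{thm}\label{thm:5}
Let Assumptions 1$'$--3$'$ hold in model \eqref{eq:gfe}, with $k_*=1$, $\lambda<2/\pi$, $\varphi>0$ and $N/T^4\to\infty$. Suppose that
\[
\frac{n\Delta T^{5/2}}{c_0\kappa M}\to h\in[0,\infty],
\]
and that $g_1\neq0$ if $0<h<\infty$. Then $\min_\pm\|\wh U\pm U_h\|_{L^2}\pto0$.
\end{thm}

The function in \eqref{eq:U} solves $-U''+\zeta U=hg$ with $U(0)=U(1)=0$. It is a low-pass filtered version of the missed path, so an abrupt break is reported as a gradual transition. When $h=0$, the reported difference is a single hump, whatever the shape of $g$. This resembles the trigonometric spurious factors that Onatski and Wang (2021) find for principal components of highly persistent data.

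\section{Numerical Illustration}\label{sec:num}

Let $n\asymp N^\alpha$ and $T\asymp N^\beta$, with $0<\beta<1$ and $k_*=1$. The small group is found if $\alpha>1-\beta$ and missed if $\alpha<1-\beta$. In the latter range, $\wh\rho\pto1$ as soon as $\alpha$ exceeds the exponent in the following table.
\begin{center}
\begin{tabular}{lcc}
\hline
Model & Critical $\alpha$ & Value at $\beta=1/3$\\ \hline
Grouped slopes & $(1-\beta)/2$ & $1/3$\\
GFE, $\varphi=0$ & $1/2$ & $1/2$\\
GFE, $\varphi>0$, $\beta>1/4$ & $1/3+\beta/6$ & $7/18$\\
GFE, $\varphi>0$, $\beta<1/4$ & $1-5\beta/2$ & not applicable\\ \hline
\end{tabular}
\end{center}
For comparison, recovery at $\beta=1/3$ begins at $\alpha=2/3$. The next table, computed from \eqref{eq:law}, shows the value of $h$ at which the limiting cosine reaches a given level.
\begin{center}
\begin{tabular}{lcccc}
\hline
Limit of $\wh\rho$ & 0.25 & 0.50 & 0.75 & 0.90\\ \hline
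$h$ in Case W & 0.22 & 0.52 & 1.08 & 2.02\\
$h$ in Case S & 0.21 & 0.52 & 1.21 & 2.65\\ \hline
\end{tabular}
\end{center}
With white noise and $\Delta=1$, a missed group of about $2\sqrt M$ units produces a limiting cosine of $0.9$.

\section{Conclusion}\label{sec:concl}

A group that is too small for K-means to find can still determine the shape of the heterogeneity that K-means reports. We derived the group sizes at which this happens and the limits at those sizes. When two large estimated groups differ by a recognizable trend or event, that pattern may belong to very few of their members.

The results concern the global LS minimizer with one small group and Gaussian errors. They do not cover the boundary cases $\lambda=2/\pi$ and, under serial correlation, $N\asymp T^4$. Several missed groups, and GFE combined with covariates, are also left open.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
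\item Aizenman, M., R. Sims and S. Starr (2003). Extended variational principle for the Sherrington--Kirkpatrick spin-glass model. \emph{Physical Review B} 68.
\item Ben Arous, G., P. Bourgade and B. McKenna (2024). Landscape complexity beyond invariance and the elastic manifold. \emph{Communications on Pure and Applied Mathematics} 77.
\item Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Communications in Mathematical Physics} 325.
\item Bonhomme, S. and E. Manresa (2015). Grouped patterns of heterogeneity in panel data. \emph{Econometrica} 83.
\item Carmona, P. and Y. Hu (2006). Universality in Sherrington--Kirkpatrick's spin glass model. \emph{Annales de l'Institut Henri Poincar\'e B} 42.
\item Chakravarti, P., S. Balakrishnan and L. Wasserman (2019). Gaussian mixture clustering using relative tests of fit. arXiv:1910.02566.
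\item Chen, W.-K. and A. Sen (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed $p$-spin models. \emph{Communications in Mathematical Physics} 350.
\item El Alaoui, A., A. Montanari and M. Sellke (2021). Optimization of mean-field spin glasses. \emph{Annals of Probability} 49.
\item Guerra, F. (2003). Broken replica symmetry bounds in the mean field spin glass model. \emph{Communications in Mathematical Physics} 233.
\item Hartigan, J. A. (1978). Asymptotic distributions for clustering criteria. \emph{Annals of Statistics} 6.
\item Huang, B. and M. Sellke (2024). Optimization algorithms for multi-species spherical spin glasses. \emph{Journal of Statistical Physics} 191.
\item Huang, B., M. Sellke and N. Sun (2026). Algorithmic threshold for high-dimensional projection pursuit I: general theory. arXiv:2608.29416.
\item Kim, J. and D. Pollard (1990). Cube root asymptotics. \emph{Annals of Statistics} 18.
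\item Lin, C.-C. and S. Ng (2012). Estimation of panel data models with parameter heterogeneity when group membership is unknown. \emph{Journal of Econometric Methods} 1.
\item Liu, R., Z. Shang, Y. Zhang and Q. Zhou (2020). Identification and estimation in panel models with overspecified number of groups. \emph{Journal of Econometrics} 215.
\item Montanari, A. and K. Zhou (2024). Which exceptional low-dimensional projections of a Gaussian point cloud can be found in polynomial time? arXiv:2406.02970.
\item Nishi, M. (2025). K-means panel data clustering in the presence of small groups. arXiv:2508.15408, version of August 2025.
\item Onatski, A. and C. Wang (2021). Spurious factor analysis. \emph{Econometrica} 89.
\item Panchenko, D. (2013). \emph{The Sherrington--Kirkpatrick Model}. Springer.
\item Subag, E. (2021). Following the ground states of full-RSB spherical spin glasses. \emph{Communications on Pure and Applied Mathematics} 74.
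\item van der Vaart, A. W. and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Xiong, H., J. Wu and J. Chen (2009). K-means clustering versus validation measures: a data-distribution perspective. \emph{IEEE Transactions on Systems, Man, and Cybernetics B} 39.
\end{list}}

\section*{Appendix A: Proofs for Section \ref{sec:slope}}
\setcounter{equation}{0}\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{lem}{0}\renewcommand{\thelem}{A.\arabic{lem}}

We use a notation that covers both models. In model \eqref{eq:slope}, let $d=p$, $V=I$ and $e_i=\Sigma^{-1/2}\sum_tx_{it}\varepsilon_{it}/(\sigma\sqrt T)$. In model \eqref{eq:gfe}, let $d=T$, $H_i=I$, $e_i=(\varepsilon_{i1},\ldots,\varepsilon_{iT})'/\sigma$ and $V=E[e_ie_i']$. In both models the $\wh b_j$ minimize
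\[
\mathcal L(b_1,\ldots,b_{m+1})=\sum_{i=1}^N\min_j\ell_i(b_j),\qquad
\ell_i(b)=(b-\nu_{k_i^0})'H_i(b-\nu_{k_i^0})-2e_i'(b-\nu_{k_i^0}),
\]
and each unit is assigned to a center that minimizes $\ell_i$.

Apart from Assumption~\ref{asm:1}, the proof of Theorem~\ref{thm:1} uses only the following facts. The $e_i\sim N(0,V_i)$ are independent, and
\begin{equation}\label{eq:common}
\begin{gathered}
\max_i\{\|H_i-I\|+\|V_i-V\|\}\to0,\qquad \textstyle\sum_{i\in G_1^0}H_i=MI,\\
cI\preceq V\preceq I,\qquad\|V\|\to1,\qquad d=O(T),\qquad d=o(N).
\end{gathered}
\end{equation}

We need two standard maximal inequalities. Both follow from symmetrization and contraction, the second together with the Vapnik--Chervonenkis bound (Vershynin, 2018, Chapters 6 and 8). For a nonrandom set $\mathcal I$ of units,
\begin{equation}\label{eq:T1}
E\sup_{u\in\Sp}\Big|\sum_{i\in\mathcal I}(|u'e_i|-E|u'e_i|)\Big|\le C\sqrt{|\mathcal I|d}.
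\end{equation}
For independent random vectors $Y_i\in\mathbb R^{d'}$ and uniformly bounded nonrandom weights $c_i$,
\begin{equation}\label{eq:T2}
E\sup_{\mathcal H}\Big|\sum_{i\in\mathcal I}c_i\big(1\{Y_i\in\mathcal H\}-P(Y_i\in\mathcal H)\big)\Big|\le C\sqrt{|\mathcal I|d'},
\end{equation}
where $\mathcal H$ ranges over half-spaces. Write $e(\mathcal I)=\sum_{i\in\mathcal I}e_i$, $\Delta_{kk}=0$ and $\chi(\delta)=\delta(1-\ln\delta)$.

\begin{lem}\label{lem:A1}
(i) There is $\epsilon_0>0$ such that the following holds w.p.a.1. For all $i,k,l$ with $\Delta_{k_i^0k}<\Delta_{k_i^0l}$, we have $\ell_i(b)<\ell_i(\wt b)$ whenever $\|b-\nu_k\|\le\epsilon_0\sqrt T$ and $\|\wt b-\nu_l\|\le\epsilon_0\sqrt T$.

\noindent(ii) There is $C$ such that, for each fixed $\delta\in(0,1]$, w.p.a.1
\[
\max_{1\le|\mathcal I|\le\delta N}\|e(\mathcal I)\|^2/|\mathcal I|\le C\chi(\delta)N .
\]
\end{lem}

\begin{proof}
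(i) Gaussian tail bounds and $\ln N=o(T)$ give $\max_i\|e_i\|\le C\sqrt T$ w.p.a.1 and $\max_{i,k,l}|e_i'(\nu_k-\nu_l)|=o_p(T)$. For $\epsilon\le1$ and $\|b-\nu_k\|\le\epsilon\sqrt T$, it follows that $|\ell_i(b)/T-\Delta_{k_i^0k}^2|\le C\epsilon+o_p(1)$, uniformly in $i$ and $b$. Now take $\epsilon$ small.

(ii) Each ratio is stochastically dominated by twice a chi-squared variable with $d$ degrees of freedom. It therefore exceeds $y$ with probability at most $2^{d/2}\exp(-y/8)$. There are at most $\exp(\chi(\delta)N)$ sets and $d=o(N)$, so a union bound applies.
\end{proof}

The next lemma evaluates the gain from placing two centers near a large group. For $k\in[m]$, $a\in\mathbb R^d$, $r\ge0$ and $u\in\Sp$, define
\begin{align*}
Q_k(a,r,u)&=\sum_{i\in G_k^+}\Big\{\ell_i(\nu_k)-\min_\pm\ell_i(\nu_k+a\pm ru)\Big\},\\
F_k(u)&=\sum_{i\in G_k^0}|u'e_i|+1\{k=k_*\}\,nD|u'v|,\qquad f_k(u)=F_k(u)/N_k^0 .
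\end{align*}

\begin{lem}\label{lem:A2}
Let $\lambda<\infty$, and fix $k\in[m]$ and $C_0\ge1$. Then $\max_uf_k(u)\pto c_0$. Furthermore, w.p.a.1, for all $\|a\|\le C_0$, $0\le r\le C_0$ and $u\in\Sp$,
\begin{align}
Q_k(a,r,u)&\le N_k^0f_k(u)^2-cN\{\|a\|^2+(r-f_k(u))^2\}+\mathcal R_k,\label{eq:Qup}\\
Q_k(0,f_k(u),u)&\ge N_k^0f_k(u)^2-\mathcal R_k.\label{eq:Qlow}
\end{align}
The remainders do not depend on $(a,r,u)$. They satisfy $\mathcal R_k=o_p(N)$ and $\mathcal R_1=O_p(d)+o_p(nD)$.
\end{lem}

\begin{proof}
All orders in this proof are uniform in $(a,r,u)$. Since $\lambda<\infty$ and $D\to\infty$, we have $n=o(nD)$ and $nD=o(N)$. Let $w=(u'Vu)^{1/2}$, and let $R_w(t)=E|wZ-t|$ with $Z$ standard normal. By \eqref{eq:T1}, $f_k(u)=R_w(0)+o_p(1)$. As $R_w(0)=c_0w$ and $\|V\|\to1$, the first claim follows.

With $\wt e_i=e_i+H_i(\nu_{k_i^0}-\nu_k)$, expanding the squares gives
\begin{equation}\label{eq:Qexp}
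Q_k=\sum_{i\in G_k^+}\big\{2\wt e_i'a-a'H_ia-r^2u'H_iu+2r|u'\wt e_i-u'H_ia|\big\}.
\end{equation}
By \eqref{eq:T1}, $\sup_u\sum_{i\in G_{m+1}^0}|u'e_i|=O_p(n+d)$. Hence, if $k=k_*$, the small group contributes
\[
2rnD|u'v|+O(nD)\|a\|+O_p(d)+o_p(nD)
\]
to \eqref{eq:Qexp}. For the large group, $\|e(G_k^0)\|=O_p(\sqrt{Nd})$. Also $\sum_{i\in G_k^0}H_i$ equals $N_k^0I$ if $k=1$, and it is within $o(N)$ of this matrix otherwise.

Put $t_i=u'H_ia$ and write
\[
|u'e_i-t_i|-|u'e_i|=t_i\int_0^1\big(2\cdot1\{u'e_i\le\tau t_i\}-1\big)\,d\tau .
\]
Let $N_k^0\bar\delta$ be the expected sum of these terms over $G_k^0$. By \eqref{eq:T2}, the sum differs from its expectation by $O_p(\sqrt{Nd})\|a\|$. Indeed, in the GFE model $t_i=u'a$ does not depend on $i$. In the slope model, we expand $t_i$ in the $p^2$ entries of $H_i$, use these entries as weights, and take half-spaces in $(e_i,H_i)$. Collecting terms, with $f=f_k(u)$,
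\begin{equation}\label{eq:Qmain}
Q_k=N_k^0\big\{(f+\bar\delta)^2-\|a\|^2-(r-f-\bar\delta)^2\big\}+O_p(\sqrt{Nd}+nD)\|a\|
\end{equation}
up to a remainder of the order claimed for $\mathcal R_k$. At $a=0$ we have $\bar\delta=0$, which proves \eqref{eq:Qlow}.

For \eqref{eq:Qup}, note that $R_1(t)^2-t^2=4E(Z-t)_+\,E(Z+t)_+$. This function is even and log-concave, and its second derivative at zero is $4/\pi-2<0$. By compactness and scaling,
\[
R_w(t)^2-R_w(0)^2\le(1-c)t^2\qquad\text{for }|t|\le C_0 .
\]
The function $R_w$ is even and increasing in $|t|$, and $(R_w(t)-R_w(0))/t^2$ extends continuously to $t=0$. By \eqref{eq:common} we therefore have
\[
0\le\bar\delta\le R_w(\|a\|)-R_w(0)+o(1)\|a\|^2\le C\|a\|^2 .
\]
It follows that $(f+\bar\delta)^2-\|a\|^2\le f^2-c\|a\|^2$ w.p.a.1, with a smaller $c$. Next, $(r-f)^2\le2(r-f-\bar\delta)^2+C\|a\|^2$. Finally, the last term of \eqref{eq:Qmain} is at most $\epsilon N\|a\|^2+O_p(d+n^2D^2/N)$ for any fixed $\epsilon>0$, and $n^2D^2/N=o(nD)$. These three bounds give \eqref{eq:Qup}.
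\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}]
Let $\wh{\mathcal L}$ be the minimum of $\mathcal L$. The true centers show that $\wh{\mathcal L}\le0$. Put $n_{kj}=|G_k^0\cap\wh G_j|$ and, summing over nonempty intersections,
\[
\Lambda=\sum_{k,j}n_{kj}\|\wh b_j-\nu_k\|^2,\qquad W=\sum_{k,j}\|e(G_k^0\cap\wh G_j)\|^2/n_{kj}.
\]
The statements below hold w.p.a.1. By the Cauchy--Schwarz inequality, $\wh{\mathcal L}\ge\frac34\Lambda-2\sqrt{\Lambda W}\ge\Lambda/2-4W$. Thus
\begin{equation}\label{eq:LW}
\Lambda\le8W,\qquad\wh{\mathcal L}\ge-4W,
\end{equation}
and $W\le CN$ by Lemma~\ref{lem:A1}(ii).

For each $k\in[m]$, some $j$ has $n_{kj}\ge N_k^0/(m+1)$, and then $\|\wh b_j-\nu_k\|\le C$. These indices are distinct for distinct $k$, and we label them $j=k$. By Lemma~\ref{lem:A1}(i), $G_k^+\subset\wh G_k\cup\wh G_{m+1}$ for every $k\in[m]$. Fix a small $\delta>0$. There are two possibilities.

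\emph{Case I: $n_{k,m+1}>\delta N$ for some $k\in[m]$.} Then $\|\wh b_{m+1}-\nu_k\|\le C/\sqrt\delta$. By Lemma~\ref{lem:A1}(i), $\wh G_k\cup\wh G_{m+1}=G_k^+$ and $\wh G_l=G_l^+$ for the other $l\in[m]$. All centers are within a bounded distance of large groups, so $nD^2/2\le\Lambda\le CN$. This excludes Case I if $\lambda=\infty$.

If $\lambda<\infty$, then $\sum_{i\in G_{m+1}^0}\ell_i(\nu_{k_*})=\lambda M+o_p(N)$. By \eqref{eq:Qexp} with $r=0$, each undivided set $G_l^+$ gains at most $o_p(N)$ relative to the center $\nu_l$. Lemma~\ref{lem:A2} then gives
\begin{equation}\label{eq:caseI}
\wh{\mathcal L}\ge\lambda M-(2/\pi)N_k^0-o_p(N).
\end{equation}

\emph{Case II: $n_{k,m+1}\le\delta N$ for all $k\in[m]$.} Every intersection in $W$ then has at most $\delta N$ elements, except for $G_k^0\cap\wh G_k$ with $k\in[m]$. That set has size of order $N$, and it is the complement in $G_k^0$ of a set with at most $\delta N$ elements. Since $\|e(G_k^0)\|^2=O_p(Nd)$, Lemma~\ref{lem:A1}(ii) yields
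\begin{equation}\label{eq:caseII}
W\le C\chi(\delta)N,
\end{equation}
with $C$ independent of $\delta$.

(i) Let $\lambda>2/\pi$. Case I is impossible: this was shown above for $\lambda=\infty$, and otherwise \eqref{eq:caseI} contradicts $\wh{\mathcal L}\le0$. In Case II, \eqref{eq:LW}, \eqref{eq:caseII} and $N\le CnD^2$ give $\Lambda\le C\chi(\delta)nD^2$. Some $j$ has $n_{m+1,j}\ge n/(m+1)$, so $\|\wh b_j-\nu_{m+1}\|^2\le C\chi(\delta)D^2$. For small $\delta$ this forces $j=m+1$ and $\|\wh b_{m+1}-\nu_{m+1}\|\le\epsilon_0\sqrt T$. Lemma~\ref{lem:A1}(i) shows that every unit is classified correctly.

(ii) Let $\lambda<2/\pi$. Take the centers $\nu_2,\ldots,\nu_m$ and $\nu_1\pm f_1(u)u$, with $u$ maximizing $f_1$. By \eqref{eq:Qlow},
\[
\wh{\mathcal L}\le(\lambda-2/\pi)M+o_p(N).
\]
For small $\delta$, this excludes Case II by \eqref{eq:LW} and \eqref{eq:caseII}. It excludes Case I with $k\neq1$ by \eqref{eq:caseI}. The partition therefore has the stated form.

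Recall that $\nu_1=0$, and write $\wh b_1=\wh a+\wh r\wh u$ and $\wh b_{m+1}=\wh a-\wh r\wh u$. By optimality, $(\wh a,\wh r,\wh u)$ maximizes $Q_1$. Comparing \eqref{eq:Qup} with \eqref{eq:Qlow} gives $\|\wh a\|\pto0$, $\wh r\pto c_0$ and
\begin{equation}\label{eq:near}
F_1(\wh u)\ge\max_{u\in\Sp}F_1(u)-O_p(d)-o_p(nD).
\end{equation}
A unit of $G_1^0$ is assigned according to the sign of $\wh u'e_i-\wh u'H_i\wh a$. The second term is uniformly $o_p(1)$, so \eqref{eq:T2} gives $|\wh G_1|/M\pto1/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:2}]
Rotate the coordinates so that $v$ is the first basis vector. We have $|\sqrt{1+y}-1-y/2|\le y^2/2$ for $y\ge-1$, and $\sum_{i\in G_1^0}H_i=MI$. Assumption~\ref{asm:3} thus gives, uniformly in $u$,
\[
\sum_{i\in G_1^0}E|u'e_i|=c_0\sum_{i\in G_1^0}(u'H_iu)^{1/2}=c_0M+o(\sqrt M+nD).
\]
Let $X_M(u)=M^{-1/2}\sum_{i\in G_1^0}(|u'e_i|-E|u'e_i|)$ and $h_N=nD/\sqrt M$, so that $h_N\to h$. By \eqref{eq:near}, $\wh u$ is an $o_p(1+h_N)$-maximizer of $X_M(u)+h_N|u_1|$. Part (i) follows because $\sup|X_M|=O_p(1)$.

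For (ii), the finite-dimensional distributions of $X_M$ converge to those of $\XX$ by Lyapunov's theorem. Since $\big||x'e_i|-|y'e_i|\big|\le|(x-y)'e_i|$, the increments of $X_M$ are sub-Gaussian with scale $C\|x-y\|$. Hence $X_M$ converges weakly to $\XX$ in $C(\Sp)$.

Identify $u$ with $-u$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, has an almost surely unique maximizer (Kim and Pollard, 1990, Lemma~2.6). This applies because $\xi(q)<\xi(1)$ for $|q|<1$. The argmax theorem (van der Vaart and Wellner, 1996, Theorem~3.2.2) gives the convergence. For any unit vector $u\perp v$, the nondegenerate normal variable $\XX(u)-\XX(v)$ exceeds $h$ with positive probability, so $P(|u_1^*|<1)>0$. The claim for $h=0$ follows from rotation invariance.
\end{proof}

\section*{Appendix B: Proofs for Section \ref{sec:gfe}}
\setcounter{equation}{0}\renewcommand{\theequation}{B.\arabic{equation}}
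\setcounter{lem}{0}\renewcommand{\thelem}{B.\arabic{lem}}
\setcounter{prop}{0}\renewcommand{\theprop}{B.\arabic{prop}}

The inverse of the AR(1) covariance matrix is $V^{-1}=I+B$, where
\begin{equation}\label{eq:B}
x'Bx=\kappa\Big\{\sum_{t=2}^T(x_t-x_{t-1})^2+(1-\varphi)(x_1^2+x_T^2)\Big\}.
\end{equation}
Replacing $1-\varphi$ by $0$ or by $1$ gives the discrete Laplacian with free or fixed endpoints. The $j$th smallest eigenvalue of $B$ therefore satisfies
\begin{equation}\label{eq:eig}
4\kappa\sin^2\frac{\pi(j-1)}{2T}\le\lambda_j(B)\le4\kappa\sin^2\frac{\pi j}{2(T+1)} .
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:3}]
By \eqref{eq:eig}, the conditions in \eqref{eq:common} hold. The proof of Theorem~\ref{thm:1} applies, and it also yields \eqref{eq:near} with $d=T$.
\end{proof}

From now on $k_*=1$ and $\lambda<2/\pi$. Write $e_i=V^{1/2}Z_i$, where the $Z_i$ are i.i.d.\ $N(0,I)$. For $x\in\Sp$, put
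\[
X_M(x)=\frac1{\sqrt M}\sum_{i\in G_1^0}(|x'Z_i|-c_0),\qquad
\wt F(x)=\sqrt M\,X_M(x)-\frac{c_0M}2\,x'Bx+nD|x'v| .
\]
The process $X_M$ has the same covariance as the Gaussian process $\XX$, which is now indexed by the sphere of $\mathbb R^T$.

\begin{lem}\label{lem:B1}
The vector $\wh x=V^{1/2}\wh u/\|V^{1/2}\wh u\|$ satisfies $\|\wh x-\wh u\|\pto0$ and
\[
\wt F(\wh x)\ge\max_{x\in\Sp}\wt F(x)-O_p(T+\kappa N/T^4)-o_p(nD).
\]
\end{lem}

\begin{proof}
If $\varphi=0$, this is \eqref{eq:near}. Let $\varphi>0$. For $u\in\Sp$, let $x=V^{1/2}u/\|V^{1/2}u\|$ and $y=x'Bx$, so that $0\le y\le4\kappa$. Then $\|u-x\|\le C\sqrt y$ and
\[
F_1(u)=(1+y)^{-1/2}\{c_0M+\sqrt M\,X_M(x)\}+nD|u'v| .
\]
By \eqref{eq:T1}, $\sup|X_M|=O_p(\sqrt T)$. Put $\epsilon=\sqrt{T/M}+nD/M$, which tends to zero. Uniformly on the sphere,
\[
F_1(u)=c_0M(1+y)^{-1/2}+O_p(M\epsilon),\qquad\wt F(x)=-c_0My/2+O_p(M\epsilon).
\]
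Compare with the first eigenvector of $B$, for which $y=O(T^{-2})$. This shows that $y=O_p(\epsilon+T^{-2})$, both at $\wh x$ and at the maximizer of $\wt F$. At these two points,
\[
|F_1(u)-c_0M-\wt F(x)|=O_p\big(My^2+\sqrt{MT}\,y+nD\sqrt y\big)=O_p(T+N/T^4)+o_p(nD).
\]
The result now follows from \eqref{eq:near}.
\end{proof}

\begin{lem}\label{lem:B2}
Let $J\ge1$, and let $A\succeq0$ have at most $C_1J\sqrt y$ eigenvalues in $[0,y]$ for every $y\ge1$. For $L\ge1$, put $\mathcal K_L=\{x\in\Sp:x'Ax\le L\}$. For $\epsilon\le1$, the $\epsilon$-covering number of this set satisfies
\begin{equation}\label{eq:cover}
\ln\mathcal N(\mathcal K_L,\epsilon)\le CJ\sqrt L\,\epsilon^{-1}\ln(C/\epsilon).
\end{equation}
Moreover, for $X=X_M$ and for $X=\XX$,
\begin{equation}\label{eq:chain}
E\sup_{x\in\Sp}\frac{|X(x)|}{(1+x'Ax)^{1/2}}\le C\sqrt J,\qquad
E\sup_{\substack{x,y\in\mathcal K_L\\\|x-y\|\le\delta}}|X(x)-X(y)|\le C\sqrt J\,(L\delta)^{1/4}\quad(\delta\le2).
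\end{equation}
The constants depend only on $C_1$.
\end{lem}

\begin{proof}
For $x\in\mathcal K_L$, the component along eigenvalues above $4L/\epsilon^2$ has norm at most $\epsilon/2$. The remaining component lies in a unit ball of dimension at most $2C_1J\sqrt L/\epsilon$. This gives \eqref{eq:cover}.

Both processes have sub-Gaussian increments with scale $C\|x-y\|$. By Dudley's inequality (van der Vaart and Wellner, 1996, Corollary~2.2.8), the second expectation in \eqref{eq:chain} is at most $C\int_0^\delta\{\ln\mathcal N(\mathcal K_L,\epsilon/2)\}^{1/2}d\epsilon$. Inserting \eqref{eq:cover} gives the second bound. In particular, $E\sup_{\mathcal K_L}|X|\le C\sqrt JL^{1/4}$. Summing over the shells $2^l\le1+x'Ax<2^{l+1}$ gives the first bound.
\end{proof}

Until the proof of Theorem~\ref{thm:5}, we work in Case W or Case S, with $J$ and $s$ as in \eqref{eq:cases}. In both cases $J\to\infty$ and $J/M\to0$. Let $A=c_0\sqrt{M/J}\,B$, with eigenvalues $a_1\le\cdots\le a_T$.

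In Case W, $A=0$. In Case S, $A=T^2B/(16\kappa J^2)$ and $J/T\to0$. By \eqref{eq:eig}, we then have $a_j\ge\{(j-1)/(2J)\}^2$ for all $j$, and $a_j=\{\pi j/(4J)\}^2+o(1)$ uniformly over bounded ranges of $j/J$. So Lemma~\ref{lem:B2} applies in both cases, and for every $z>0$,
\begin{equation}\label{eq:G}
\GG_N(z):=J^{-1}\tr(zI+A)^{-1}\to\GG(z):=z^{-s}/s,\qquad J^{-1}\tr(zI+A)^{-2}\to z^{-1-s}.
\end{equation}
In Case S this follows from dominated convergence and $\int_0^\infty(z+\pi^2y^2/16)^{-1}dy=2z^{-1/2}$.

There are also unit vectors $v^\circ$ with
\begin{equation}\label{eq:vcirc}
\|v^\circ-v\|\to0,\qquad v^{\circ\prime}Av^\circ\to0 .
\end{equation}
In Case W take $v^\circ=v$. In Case S, approximate $g$ by smooth functions with compact support in $(0,1)$. The normalized vector $x$ of values of such a function at the points $t/T$ has $x'Bx=O(T^{-2})$, and hence $x'Ax=O(J^{-2})$. A diagonal argument gives \eqref{eq:vcirc}.

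For $h\in[0,\infty)$, let $\psi(x)=h\,x'v-x'Ax/2$ and
\[
\Psi_N(h)=\max_{x\in\Sp}\{J^{-1/2}X_M(x)+\psi(x)\},\qquad
\Psi_N^*(h)=\max_{x\in\Sp}\{J^{-1/2}\XX(x)+\psi(x)\}.
\]
Both processes are even, so the maxima do not change if $x'v$ is replaced by $|x'v|$.

\begin{lem}\label{lem:B3}
$\Psi_N(h)-E\Psi_N^*(h)\pto0$.
\end{lem}

\begin{proof}
By Gaussian concentration, both maxima have variance at most $1/J$. The same is true when they are taken over subsets of $\Sp$. By \eqref{eq:chain} and comparison with $v^\circ$, there is a fixed $L$ such that each maximum is attained in $\mathcal K_L$ with probability at least $1/2$ for large $N$. Restricting to $\mathcal K_L$ therefore changes each expectation by $o(1)$.

By Lemma~\ref{lem:B2}, restricting further to a $\delta$-net $\mathcal U\subset\mathcal K_L$ with $\ln|\mathcal U|\le C_\delta J$ changes each expectation by at most $C(L\delta)^{1/4}$. For $\beta>0$, the maximum over $\mathcal U$ is within $C_\delta/\beta$ of
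\[
\Phi(X)=\frac1{\beta J}\ln\sum_{x\in\mathcal U}\exp\{\beta\sqrt J\,X(x)+\beta J\psi(x)\}.
\]
It remains to show that $E\Phi(X_M)-E\Phi(\XX)\to0$ for fixed $\beta$ and $\delta$.

Replace the summands $|x'Z_i|-c_0$ of $X_M$, one at a time, by independent copies of $\XX$. Let $f$ denote the summand being replaced or its replacement. Let $\langle\cdot\rangle$ denote the average over $\mathcal U$ with weights proportional to the exponential in $\Phi$, with this summand omitted. The summand contributes $\Lambda(t_0)/(\beta J)$ to $\Phi$, where $\Lambda(t)=\ln\langle\exp(tf)\rangle$ and $t_0=\beta\sqrt{J/M}\to0$.

The weights are independent of $f$. The expectations of $\Lambda'(0)=\langle f\rangle$ and $\Lambda''(0)=\langle f^2\rangle-\langle f\rangle^2$ are therefore the same for the two choices of $f$. For $0\le t\le1$, Jensen's inequality gives
\[
|\Lambda'''(t)|\le8\,\langle|f|^3\exp|f|\rangle\,\langle\exp|f|\rangle .
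\]
The right side has bounded expectation, by the Cauchy--Schwarz inequality and the sub-Gaussian tails of $f(x)$. Taylor's theorem bounds the total change by $CMt_0^3/(\beta J)=C\beta^2\sqrt{J/M}$, which tends to zero.
\end{proof}

We now evaluate the Gaussian maximum. From \eqref{eq:xi},
\[
\xi'(t)=\tfrac2\pi\arcsin t,\qquad\xi''(t)=\tfrac2\pi(1-t^2)^{-1/2}.
\]
So $\xi$ is convex on $[-1,1]$, and it is a power series in $t^2$ with positive coefficients and no constant term. For $t,q\in[0,1)$, define
\[
z(t)=\xi''(t)^{1/(1+s)},\qquad\varrho(q)=\{q-\xi'(q)/\xi''(q)\}^{1/2},
\]
\[
\mathcal P(h,q)=\frac{h^2}{2z(q)}+\frac12\int_0^1\big\{z(t\vee q)+\xi''(t)\,\GG(z(t\vee q))\big\}\,dt .
\]
With $q=\sin\omega$, the equations $\rho=\varrho(q)$ and $h=z(q)\varrho(q)$ are exactly \eqref{eq:law}. Let $q_h$ be their solution, which is continuous in $h$.

Since $\GG'(z(q))=-1/\xi''(q)$, we have $\partial_q\mathcal P=\frac12z'(q)\{\varrho(q)^2-h^2/z(q)^2\}$. Hence $q_h$ minimizes $\mathcal P(h,\cdot)$. Put $\mathcal E(h)=\mathcal P(h,q_h)$. By minimality, $\mathcal E(\wt h)-\mathcal E(h)$ lies between $(\wt h^2-h^2)/(2z(q_{\wt h}))$ and $(\wt h^2-h^2)/(2z(q_h))$. Therefore
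\begin{equation}\label{eq:deriv}
\mathcal E'(h)=h/z(q_h)=\rho_s(h),
\end{equation}
where the derivative at $h=0$ is taken from the right.

\begin{prop}\label{prop:B1}
For every $h\in[0,\infty)$, $E\Psi_N^*(h)\to\mathcal E(h)$.
\end{prop}

\begin{proof}
\emph{Step 1: an interpolation bound.} Fix $0=q_0<q_1<\cdots<q_{k+1}=1$ and $0=\gamma_0<\gamma_1<\cdots<\gamma_k$. Let $\gamma(t)=\gamma_l$ on $[q_l,q_{l+1})$. Let $\eta_0,\ldots,\eta_k$ be independent, with $\eta_l\sim N(0,J^{-1}\{\xi'(q_{l+1})-\xi'(q_l)\}I)$. Define recursively
\[
\Upsilon_{k+1}(y)=\max_{x\in\Sp}\{y'x+\psi(x)\},\qquad
\Upsilon_l(y)=\frac1{J\gamma_l}\ln E\exp\{J\gamma_l\Upsilon_{l+1}(y+\eta_l)\}\quad(1\le l\le k).
\]
We claim that
\begin{equation}\label{eq:guerra}
E\Psi_N^*(h)\le E\Upsilon_1(\eta_0)-\frac12\int_0^1t\,\xi''(t)\gamma(t)\,dt .
\end{equation}

We use the following property of Ruelle probability cascades (Panchenko, 2013, Theorem~2.9). For $0<\zeta_1<\cdots<\zeta_k<1$, there are random probability weights $(p_{\mathbf j})$ on the leaves $\mathbf j\in\mathbb N^k$ of an infinitely branching tree with this property. Attach to the vertices at depths $1,\ldots,k$ independent marks that are identically distributed within each depth and independent of the weights. Let $\Xi_k$ be a function of the marks along a path, with $E\exp(\zeta_k\Xi_k)<\infty$. Set $\Xi_{l-1}=\zeta_l^{-1}\ln E_l\exp(\zeta_l\Xi_l)$, where $E_l$ integrates the mark at depth $l$. Then $E\ln\sum_{\mathbf j}p_{\mathbf j}\exp\Xi_k(\mathbf j)=\Xi_0$.

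Take $\beta>\gamma_k$ and $\zeta_l=\gamma_l/\beta$. Let $Y_{\mathbf j}$ be the sum of $\eta_0$ and marks distributed as $\eta_1,\ldots,\eta_k$ along the path to $\mathbf j$. Construct an independent scalar field $W_{\mathbf j}$ in the same way, with $\xi'$ replaced by $\vartheta(t)=t\xi'(t)-\xi(t)$. Take both fields independent of $\XX$, and let $\mathcal U\subset\Sp$ be finite. On $\mathcal U\times\mathbb N^k$, compare the Gaussian fields
\[
H^{(1)}(x,\mathbf j)=J^{-1/2}\XX(x)+W_{\mathbf j},\qquad H^{(2)}(x,\mathbf j)=Y_{\mathbf j}'x .
\]
If two paths agree up to depth $l$ exactly, the covariances of these fields at $x$ and $y$ are $\{\xi(x'y)+\vartheta(q_{l+1})\}/J$ and $x'y\,\xi'(q_{l+1})/J$. By convexity of $\xi$, the first is at least the second, and the variances are equal. Gaussian interpolation (Slepian's argument) then shows that
\[
\frac1{\beta J}E\ln\sum_{\mathbf j}\sum_{x\in\mathcal U}p_{\mathbf j}\exp\{\beta J(H(x,\mathbf j)+\psi(x))\}
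\]
is no larger for $H=H^{(1)}$ than for $H=H^{(2)}$.

For $H^{(1)}$ the double sum factorizes. By the cascade formula, the expression is at least
\[
E\max_{x\in\mathcal U}\{J^{-1/2}\XX(x)+\psi(x)\}+\frac12\sum_{l=1}^k\gamma_l\{\vartheta(q_{l+1})-\vartheta(q_l)\}.
\]
For $H^{(2)}$ it is at most $E\Upsilon_1(\eta_0)+\ln|\mathcal U|/(\beta J)$. Let $\beta\to\infty$, and then let $\mathcal U$ increase to a dense set. Since $\vartheta'(t)=t\xi''(t)$, this proves \eqref{eq:guerra}.

\medskip
\emph{Step 2: the upper bound.} Choose $\bar z(0)>0$, and put $\bar z(t)=\bar z(0)+\int_0^t\xi''\gamma$. Adding $\bar z(1)(1-\|x\|^2)/2$ and maximizing over all $x\in\mathbb R^T$ gives
\[
\Upsilon_{k+1}(y)\le\tfrac12\bar z(1)+\tfrac12(y+hv)'(\bar z(1)I+A)^{-1}(y+hv).
\]
For a scalar $\eta\sim N(0,\tau/J)$ and $b>\gamma_l\tau$,
\[
\frac1{J\gamma_l}\ln E\exp\frac{J\gamma_l(y+\eta)^2}{2b}=\frac{y^2}{2(b-\gamma_l\tau)}+\frac1{2J\gamma_l}\ln\frac b{b-\gamma_l\tau}.
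\]
Apply this in each eigendirection of $A$, with $b=\bar z(q_{l+1})+a_j$ and $b-\gamma_l\tau=\bar z(q_l)+a_j$. The logarithmic term equals $(2J)^{-1}\int_{q_l}^{q_{l+1}}\xi''/(\bar z+a_j)$. The final expectation over $\eta_0$ adds the same integral for $l=0$. Also $\bar z(1)-\int_0^1t\xi''\gamma\,dt=\int_0^1\bar z$ by integration by parts, and $v'(\bar z(0)I+A)^{-1}v\le1/\bar z(0)$. Thus \eqref{eq:guerra} yields
\begin{equation}\label{eq:upper}
E\Psi_N^*(h)\le\frac{h^2}{2\bar z(0)}+\frac12\int_0^1\big\{\bar z(t)+\xi''(t)\,\GG_N(\bar z(t))\big\}\,dt .
\end{equation}

The function $\gamma^*(t)=1\{t>q_h\}\,z'(t)/\xi''(t)$ is nondecreasing, because $z'(t)/\xi''(t)$ is a positive multiple of $t(1-t^2)^{-1/2-1/(2+2s)}$. Take $\bar z(0)=z(q_h)$. In \eqref{eq:upper}, first let $N\to\infty$, and then let the step function $\gamma$ increase to $\gamma^*$ almost everywhere. Then $\bar z(t)$ increases to $z(t\vee q_h)$. The functions $z$ and $\xi''$ are integrable, and $\GG_N(\bar z(t))$ is uniformly bounded. Dominated convergence gives $\limsup E\Psi_N^*(h)\le\mathcal E(h)$.

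\medskip
\emph{Step 3: a path with orthogonal increments.} For $\delta,\tau>0$, let
\[
\Gamma(\delta,\tau)=\frac12\min_{z>0}\{z\delta+\tau\GG(z)\}=\frac{1+s}{2s}\,\delta\,(\tau/\delta)^{1/(1+s)} .
\]
The minimum is attained at $z=(\tau/\delta)^{1/(1+s)}$. We claim that, for every partition $0=q_0<q_1<\cdots<q_{k+1}=1$,
\begin{equation}\label{eq:lower}
\liminf E\Psi_N^*(h)\ge h\sqrt{q_1}+\sum_{l=1}^k\Gamma(\delta_l,\tau_l),\qquad
\delta_l=q_{l+1}-q_l,\quad\tau_l=\xi'(q_l)-\xi'(q_{l-1}).
\end{equation}
Truncating the power series of $\xi$ removes an independent centered process. By Jensen's inequality this cannot increase the expected maximum. The right side of \eqref{eq:lower} is continuous in the $\tau_l$. It is therefore enough to prove \eqref{eq:lower} for a truncated $\xi$. In that case the process is the restriction to $\Sp$ of a Gaussian polynomial $X$ on $\mathbb R^T$ with covariance $\xi(x'y)$. In any orthonormal basis, the monomials of $X$ have independent coefficients.

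For an orthogonal projection $P$, define
\[
X^P(x)=X(x)-X(Px)-\nabla X(Px)'(x-Px).
\]
In a basis adapted to $P$, the polynomial $X^P$ consists of the monomials of degree at least two in the coordinates outside the range of $P$. Its covariance is
\begin{equation}\label{eq:cov}
E[X^P(x)X^P(y)]=\xi(x'y)-\xi(x'Py)-\xi'(x'Py)\,x'(I-P)y .
\end{equation}
We have $X^0=X$. If the range of $\wt P$ contains that of $P$, then $X^{\wt P}$ and $X^P-X^{\wt P}$ involve disjoint sets of monomials and are independent.

We now construct orthogonal vectors $w_1,\ldots,w_{k+1}$. Write $x_l=w_1+\cdots+w_l$, and let $P_l$ project onto the span of $w_1,\ldots,w_l$, with $P_0=0$. Start with $w_1=\sqrt{q_1}\,v^\circ$. Given $w_1,\ldots,w_l$, put
\[
N_l=(I-P_l)\nabla X^{P_{l-1}}(x_l),
\]
and let $w_{l+1}$ attain
\[
S_l=\max\big\{J^{-1/2}N_l'w-\tfrac12w'Aw:\ P_lw=0,\ \|w\|^2=\delta_l\big\}.
\]
Then $\|x_l\|^2=q_l$ for every $l$, and $x_{k+1}\in\Sp$.

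Let $\mathcal F_0$ be trivial, and let $\mathcal F_l$ be generated by $\mathcal F_{l-1}$ and $X^{P_{l-1}}-X^{P_l}$. Since $\nabla X^{P_l}(x_l)=0$, the vector $N_l$ is determined by this difference and $w_1,\ldots,w_l$. By induction and the independence noted above, $w_{l+1}$ is $\mathcal F_l$-measurable, and given $\mathcal F_l$ the polynomial $X^{P_l}$ is centered Gaussian with covariance \eqref{eq:cov}.

Differentiating \eqref{eq:cov} shows that, given $\mathcal F_{l-1}$, the vector $N_l$ is centered Gaussian with covariance $\tau_l(I-P_l)$. As a function of $N_l$, the value $S_l$ is convex and hence differentiable almost everywhere. So the maximizer $w_{l+1}$ is almost surely unique. It is an odd function of $N_l$, which gives
\begin{equation}\label{eq:odd}
E[w_{l+1}\mid\mathcal F_{l-1}]=0 .
\end{equation}

Now decompose the increments along the path:
\begin{align*}
X(x_{l+1})-X(x_l)&=N_l'w_{l+1}+\nabla(X-X^{P_{l-1}})(x_l)'w_{l+1}+X^{P_l}(x_{l+1}),\\
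\psi(x_{l+1})-\psi(x_l)&=-\tfrac12w_{l+1}'Aw_{l+1}+(hv-Ax_l)'w_{l+1}.
\end{align*}
The term $X^{P_l}(x_{l+1})$ has mean zero given $\mathcal F_l$. The second term on each line has mean zero by \eqref{eq:odd}, because $x_l$ and $X-X^{P_{l-1}}$ are $\mathcal F_{l-1}$-measurable. Evaluating the objective at $x_{k+1}$ and using \eqref{eq:vcirc}, we obtain
\[
E\max_{x\in\Sp}\{J^{-1/2}X(x)+\psi(x)\}\ge h\sqrt{q_1}+o(1)+\sum_{l=1}^kES_l .
\]

To bound $ES_l$, let $\wt A$ be the compression of $A$ to the kernel of $P_l$. Put $z=(\tau_l/\delta_l)^{1/(1+s)}$ and $w=J^{-1/2}(zI+\wt A)^{-1}N_l$. By eigenvalue interlacing, replacing $A$ by $\wt A$ changes the normalized traces in \eqref{eq:G} by $O(1/J)$. The quadratic forms $\|w\|^2$ and $J^{-1/2}N_l'w$ have conditional variances $O(1/J)$. Hence
\[
\|w\|^2\pto\tau_lz^{-1-s}=\delta_l,\qquad J^{-1/2}N_l'w\pto\tau_l\GG(z),
\]
\[
w'Aw=J^{-1/2}N_l'w-z\|w\|^2\pto\tau_l\GG(z)-z\delta_l .
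\]
Rescaling $w$ to the exact length gives $S_l\ge\Gamma(\delta_l,\tau_l)-o_p(1)$. The first eigenvector of $\wt A$, taken with a suitable sign, also shows that $S_l\ge-a_{l+1}/2\ge-C$. So $\liminf ES_l\ge\Gamma(\delta_l,\tau_l)$, which proves \eqref{eq:lower}.

\medskip
\emph{Step 4: choosing the partition.} We return to the untruncated $\xi$. Let $h>0$, and write $q=q_h$ and $\varrho=\varrho(q)$. Starting from $q_0=0$, set
\[
q_{l+1}=\varrho^2+\xi'(q_l)/\xi''(q).
\]
The map on the right is increasing and strictly convex, and it is tangent to the diagonal at $q$. Therefore $q_l$ increases strictly to $q$. Along this sequence $\tau_l/\delta_l=\xi''(q)$, so the minimizer in $\Gamma(\delta_l,\tau_l)$ is $z(q)$ for every $l$. Using $q_1=\varrho^2$ and $h=z(q)\varrho$,
\begin{equation}\label{eq:phase1}
\begin{aligned}
h\sqrt{q_1}+\sum_{l=1}^\infty\Gamma(\delta_l,\tau_l)
&=h\varrho+\tfrac12\big\{z(q)(q-\varrho^2)+\xi'(q)\GG(z(q))\big\}\\
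&=\frac{h^2}{2z(q)}+\frac12\int_0^q\big\{z(q)+\xi''(t)\GG(z(q))\big\}\,dt .
\end{aligned}
\end{equation}

Stop the sequence at a large index $l_0$, and complete it with a uniform grid of mesh $\delta$ on $[q_{l_0},1]$. All terms in \eqref{eq:lower} are nonnegative. Those with $l>l_0$ are at least $\frac{1+s}{2s}\,\delta\,z(q_{l-1})$, because $\xi''$ is increasing. As $\delta\to0$, the limit inferior of their sum is at least
\begin{equation}\label{eq:phase2}
\frac{1+s}{2s}\int_q^1z(t)\,dt=\frac12\int_q^1\big\{z(t)+\xi''(t)\GG(z(t))\big\}\,dt .
\end{equation}
The quantities \eqref{eq:phase1} and \eqref{eq:phase2} add up to $\mathcal E(h)$. Letting $l_0\to\infty$ gives $\liminf E\Psi_N^*(h)\ge\mathcal E(h)$. For $h=0$ we have $q_h=0$, and a uniform grid on $[0,1]$ gives the same conclusion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:4}]
Let $h_N=nD/\sqrt{MJ}$, so that $h_N\to h$. In both cases $T+\kappa N/T^4=o(\sqrt{MJ})$. By Lemma~\ref{lem:B1}, $\wh x$ is an $o_p(1+h_N)$-maximizer of
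\[
\wt F(x)/\sqrt{MJ}=J^{-1/2}X_M(x)-\tfrac12x'Ax+h_N|x'v| .
\]

Suppose that $h<\infty$. For any fixed $\wt h\ge0$, evaluation at $\wh x$ gives
\[
\Psi_N(\wt h)\ge\Psi_N(h)+(\wt h-h)|\wh x'v|-o_p(1).
\]
By Lemma~\ref{lem:B3} and Proposition~\ref{prop:B1},
\[
(\wt h-h)|\wh x'v|\le\mathcal E(\wt h)-\mathcal E(h)+o_p(1).
\]
Let $\wt h$ approach $h$ from the right and, if $h>0$, from the left. By \eqref{eq:deriv}, $|\wh x'v|\pto\rho_s(h)$.

If $h=\infty$, comparison with $v^\circ$ gives $\Psi_N(0)+h_N|\wh x'v|\ge h_N(1-o_p(1))$. Since $\Psi_N(0)=O_p(1)$, we get $|\wh x'v|\pto1$. In either case the result follows from $\|\wh x-\wh u\|\pto0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:5}]
Let $A_0=T^2B/\kappa$ and $h_N=nDT^2/(c_0\kappa M)$, so that $h_N\to h$. By \eqref{eq:eig}, Lemma~\ref{lem:B2} applies to $A_0$ with $J=1$. Since $T^2/\sqrt M\to0$, we have, uniformly on $\Sp$,
\[
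\frac{T^2}{c_0\kappa M}\wt F(x)=h_N|x'v|-\tfrac12x'A_0x+o_p(1)(1+x'A_0x)^{1/2}.
\]
By Lemma~\ref{lem:B1}, $\wh x$ is an $o_p(1+h_N)$-maximizer of this function.

Associate with $x$ the piecewise linear function $U$ that has $U(t/T)=\sqrt T\,x_t$ and is constant on $[0,1/T]$. By \eqref{eq:B},
\begin{equation}\label{eq:energy}
x'A_0x=\int_0^1(U')^2+(1-\varphi)T\{U(0)^2+U(1)^2\}.
\end{equation}
Conversely, take a smooth unit-norm function $U$ with compact support in $(0,1)$, and let $x$ be the normalized vector of its values at the points $t/T$. Then $x'A_0x\to\int(U')^2$ and $x'v\to\int Ug$. If $h=\infty$, comparison with such vectors, for $U$ close to $g$, gives $|\wh x'v|\pto1$. This proves the result in that case.

Let $h<\infty$, and consider
\[
\mathcal J(U)=h\Big|\int_0^1Ug\Big|-\frac12\int_0^1(U')^2
\]
on the unit-norm functions in the Sobolev space $H_0^1[0,1]$. Smooth compactly supported functions are dense in this space. The same comparison therefore gives $\wh x'A_0\wh x=O_p(1)$ and
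\[
h|\wh x'v|-\tfrac12\wh x'A_0\wh x\ge\sup\mathcal J-o_p(1).
\]

Take any deterministic sequence of unit vectors that satisfies this inequality with $o(1)$ in place of $o_p(1)$. By \eqref{eq:energy}, the associated functions are bounded in $H^1$, and their endpoint values tend to zero. Every subsequence thus has a further subsequence that converges uniformly to a unit-norm element of $H_0^1$. The corresponding step functions have the same limit. By lower semicontinuity of $\int(U')^2$, the limit maximizes $\mathcal J$. It follows that the $L^2$ distance from $\wh U$ to the set of maximizers of $\mathcal J$ tends to zero in probability.

For $h=0$ the maximizers are $\pm\sqrt2\sin(\pi r)$. For $h>0$, let $\zeta$ be as in \eqref{eq:U}, and let $\alpha_j$ be the sine coefficients of a unit-norm $U\in H_0^1$. Then
\[
h\int_0^1Ug-\frac12\int_0^1(U')^2=\frac\zeta2+\sum_{j=1}^\infty\Big\{hg_j\alpha_j-\frac12(\pi^2j^2+\zeta)\alpha_j^2\Big\}.
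\]
Because $\zeta>-\pi^2$, each term is uniquely maximized at $\alpha_j=hg_j/(\pi^2j^2+\zeta)$. These are the coefficients of $U_h$, which has unit norm. The maximizers of $\mathcal J$ are therefore $\pm U_h$.
\end{proof}

\end{document}
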